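# Neighborhood Contingency Logic and Monadic Second-Order Logic: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, over neighborhood models, contingency logic is exactly the bisimulation-invariant fragment of monadic second-order logic. No fixed points are needed, and the result also holds over finite models. It is an instance of a dichotomy. Take any class of neighborhood models given by a condition on single states that is preserved under direct images, and any operator that is a truth function of $\varphi$, $\Box\varphi$ and $\Box\neg\varphi$. Then all invariant monadic second-order formulas are modally definable iff every formula of modal depth at most one that is monotone in a variable is truth-functional in it. For contingency and for necessity, this settles all combinations of seven neighborhood properties. Over quasi-filter models and over Kripke models, contingency logic is expressively incomplete even after least fixed points of all monotone formulas are added.

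## 1 Introduction

Contingency logic (**CL**) has one modality $\Delta$, read "it is non-contingent that". Under Kripke semantics, and under the neighborhood semantics of Fan and van Ditmarsch [8], it is weaker than standard modal logic (**ML**) but has the same models. Fan [7] regards this mismatch as the source of the difficulties with **CL**. To remove it, he interprets $\Delta$ directly on neighborhood models closed under complements, called $c$-models. He also introduces quasi-filter models as the counterpart of Kripke models, and gives bisimulations for both classes.

The usual test of whether a language matches its models is expressive completeness: can it express every bisimulation-invariant property that a much stronger language can? Against first-order logic, **CL** passes this test on Kripke models and on neighborhood models alike [1, 9]. Monadic second-order logic (**MSO**) is a more demanding standard, and a natural one for structures made of sets of states. On Kripke models and on monotone neighborhood models, **ML** meets it only after fixed points are added [5, 12]. The methods behind these results assume monotone modalities, and $\Delta$ is not monotone.

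This paper proves the following.

1. Over $c$-models, and over all neighborhood models under the semantics of [8], **CL** itself is the invariant fragment of **MSO**. The same holds over finite models, and for the neighborhood logics of necessity, unknown truths and false beliefs (Coro. 19).
2. For every *local* class of models (Def. 3), there is an exact criterion for this collapse, stated in terms of validities of modal depth one. The criterion is the same for finite models as for all models (Thm. 7).
3. Over quasi-filter models and over Kripke models, some invariant **MSO** property is not definable even in **CL** with least fixed points of all monotone formulas (Thm. 22).

So $c$-models achieve the balance sought in [7] in a strong sense, while quasi-filter models do not.

The proof of the criterion turns an invariant formula into a finite algebra. Since the formula must take a value on circular models, certain maps of this algebra all have fixed points. This forces the algebra either to forget everything beyond a bounded depth or to carry a nontrivial order, and an order yields a monotone formula.

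## 2 Preliminaries

### 2.1 Language and semantics

Fix a countably infinite set **Prop** of variables. The language $\mathcal L_\Delta$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Delta\varphi .$$
We write $\nabla\varphi$ for $\neg\Delta\varphi$. The *depth* of a formula is the maximal nesting of $\Delta$ in it.

A *family* on $S$ is a set of subsets of $S$. A *model* $\mathcal M=\langle S,N,V\rangle$ consists of a nonempty set $S$, a family $N(s)$ on $S$ for each $s\in S$, and a valuation $V$. We treat several semantics at once.

**Definition 1 (Readings).** A *reading* is a ternary truth function $\beta$. For a family $\xi$ on $S$ and $s\in S$, put
$$\xi^\beta_s=\{X\subseteq S:\ \beta(s\in X,\ X\in\xi,\ S\setminus X\in\xi)\text{ is true}\},$$
and write $N^\beta(s)$ for $N(s)^\beta_s$. With $\varphi^{\mathcal M}$ the truth set of $\varphi$, the modal clause is
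$$\mathcal M,s\models\Delta\varphi\iff\varphi^{\mathcal M}\in N^\beta(s).$$

The main examples are the following.

| reading | $X\in N^\beta(s)$ iff |
|---|---|
| new semantics [7] | $X\in N(s)$ |
| old semantics [8] | $X\in N(s)$ or $S\setminus X\in N(s)$ |
| unknown truth | $s\in X$ and $X\notin N(s)$ |
| false belief | $s\notin X$ and $X\in N(s)$ |

On arbitrary models, the new semantics is the standard semantics of necessity. Unless stated otherwise, $\beta$ is a fixed but arbitrary reading. We write $\varphi^{\mathcal M}(X)$ for the truth set of $\varphi$ when a designated variable $x$ is given the value $X$.

**Definition 2 (Neighborhood properties).** For a family $\xi$ on $S$ and a state $s$, we consider these properties, where $X,Y,Z$ range over subsets of $S$.

- $(n)$: $S\in\xi$.
- $(i)$: if $X,Y\in\xi$, then $X\cap Y\in\xi$.
- $(s)$: if $X\in\xi$, then $X\cup Y\in\xi$.
- $(c)$: if $X\in\xi$, then $S\setminus X\in\xi$.
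- $(d)$: if $X\in\xi$, then $S\setminus X\notin\xi$.
- $(t)$: if $X\in\xi$, then $s\in X$.
- $(ws)$: if $X\in\xi$, then $X\cup Y\in\xi$ or $(S\setminus X)\cup Z\in\xi$.

Following [7], a *$c$-model* has $(c)$ at every state, and a *quasi-filter model* has $(n)$, $(i)$, $(c)$ and $(ws)$ at every state. We identify a Kripke model with the model in which $N(s)=\{X:R(s)\subseteq X\}$.

The *direct image* of $\xi$ along $f:S\to T$ is $f_*\xi=\{Y\subseteq T:f^{-1}[Y]\in\xi\}$. Clearly
$$(g\circ f)_*\xi=g_*f_*\xi\qquad\text{and}\qquad f_*(\xi^\beta_s)=(f_*\xi)^\beta_{f(s)}.$$

**Definition 3 (Local classes).** A *local class* $\mathcal C$ assigns to each set $S$ and each $s\in S$ a set $\mathcal C(S,s)$ of families on $S$, so that $\xi\in\mathcal C(S,s)$ implies $f_*\xi\in\mathcal C(T,f(s))$ for every $f:S\to T$. A *$\mathcal C$-model* is a model with $N(s)\in\mathcal C(S,s)$ for all $s$.

This is a concrete form of the semantics of non-iterative logics in [16]. Every combination of the properties in Def. 2 gives a local class, because $f^{-1}$ preserves the Boolean operations. Kripke models also form a local class.

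We assume that some $\mathcal C$-model exists, since otherwise our results are vacuous. Direct images along constant maps then show that every $\mathcal C(S,s)$ is nonempty. So when constructing $\mathcal C$-models, we may leave irrelevant families unspecified.

### 2.2 Bisimulation and MSO

Given $Z\subseteq S\times S'$, a pair $(U,U')$ is *$Z$-coherent* if $s\in U\iff s'\in U'$ for all $(s,s')\in Z$.

**Definition 4 (Bisimulation).** A nonempty $Z\subseteq S\times S'$ is a *bisimulation* between $\mathcal M$ and $\mathcal M'$ if, for all $(s,s')\in Z$, the states $s,s'$ satisfy the same variables, and
$$U\in N^\beta(s)\iff U'\in N'^\beta(s')\quad\text{for every $Z$-coherent }(U,U').$$
A *morphism* is a map whose graph is a bisimulation.

Under the new semantics this gives the precocongruences of [10], and hence the $c$-bisimulations and $qf$-bisimulations of [7]. Under the old semantics it gives the nbh-$\Delta$-bisimulations of [1] and, on Kripke models, the rel-$\Delta$-bisimulations. A map $f$ is a morphism iff it preserves the truth values of variables and $N'^\beta(f(s))=f_*N^\beta(s)$ for all $s$.

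The language of **MSO** has state variables, set variables ranging over all subsets of $S$, and atomic formulas $w=w'$, $w\in V(p)$, $w\in X$ and $X\in N(w)$. On Kripke models it has the expressive power of ordinary **MSO**. Writing out the truth definition translates $\mathcal L_\Delta$ into **MSO**. A formula $\alpha(w)$ is *invariant* on a class of models if it has the same value at any two states linked by a bisimulation between members of the class.

**Lemma 5.**

1. Let $\psi$ have depth at most one. If $h:S\to S'$ preserves the truth values of the variables of $\psi$, and $N'(h(s))=h_*N(s)$, then $\psi$ has the same value at $s$ and at $h(s)$.
2. Let $P$ be finite, and let formulas $\theta_a$ $(a\in P)$ define the fibers of $\mu:S\to P$. Put $\theta_U=\bigvee_{a\in U}\theta_a$ for $U\subseteq P$. For any family $\eta$ on $P$, the formula $\bigwedge_{U\in\eta}\Delta\theta_U\wedge\bigwedge_{U\notin\eta}\nabla\theta_U$ holds at $s$ iff $\mu_*N^\beta(s)=\eta$.
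3. If $Z$ is a bisimulation between $\mathcal M$ and $\mathcal M'$, then $(\varphi^{\mathcal M},\varphi^{\mathcal M'})$ is $Z$-coherent for all $\varphi\in\mathcal L_\Delta$. This remains so when variables are reinterpreted by $Z$-coherent pairs. Unions of $Z$-coherent pairs are $Z$-coherent.

*Proof.* Items 1 and 2 follow directly from the definition of direct images. The first claim of item 3 is an induction on $\varphi$. The second holds because $Z$ remains a bisimulation, and the third is immediate. ∎

### 2.3 Existing results

On Kripke models, **ML** is the invariant fragment of first-order logic [2], also in the finite [15]. Hansen, Kupke and Pacuit [10] prove the neighborhood version, and Bakhtiari, van Ditmarsch and Hansen [1] prove it for **CL**. Schröder, Pattinson and Litak [17] give a coalgebraic version that includes finite models. On neighborhood models, these first-order languages all translate into **MSO**.

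Janin and Walukiewicz [12] show that, for ordinary bisimulation on Kripke models, the invariant fragment of **MSO** is the modal $\mu$-calculus. The finite case is due to Colcombet, Doumane and Kuperberg [3], who also work with algebras. Enqvist, Seifan and Venema [5] treat monotone neighborhood models, and [5, 6] give sufficient conditions for such theorems for coalgebras with monotone modalities. Our proofs do not use these results.

## 3 Monotone formulas

Fix a local class $\mathcal C$.

**Definition 6.** Let $\psi(x)\in\mathcal L_\Delta$, possibly with further variables, and let $y$ be fresh. We call $\psi$

- *monotone in $x$* if $\psi(x\wedge y)\to\psi(x)$ is valid on $\mathcal C$-models;
- *truth-functional in $x$* if $(x\leftrightarrow y)\to(\psi(x)\leftrightarrow\psi(y))$ is valid on $\mathcal C$-models.

**Theorem 7 (Dichotomy).** For every local class $\mathcal C$ and every reading, the following are equivalent.

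1. Every **MSO** formula $\alpha(w)$ invariant on $\mathcal C$-models is equivalent on them to an $\mathcal L_\Delta$-formula.
2. Every **MSO** formula $\alpha(w)$ invariant on finite $\mathcal C$-models is equivalent on them to an $\mathcal L_\Delta$-formula.
3. Every formula of depth at most one that is monotone in $x$ is truth-functional in $x$.

The next proposition shows that each of (1) and (2) implies (3). The converses are proved in Secs. 4 and 5.

**Proposition 8.** If (3) fails, then the least fixed point of some monotone formula is **MSO**-definable and invariant on $\mathcal C$-models, but is not $\mathcal L_\Delta$-definable on finite $\mathcal C$-models.

*Proof.* Let $\psi_0$ refute (3). There are $\mathcal M,s$ and sets $X,Y$ agreeing on $s$ such that $s\notin\psi_0^{\mathcal M}(X)$ and $s\in\psi_0^{\mathcal M}(Y)$. Put $D=Y\setminus X$, so that $s\notin D$. Interpret fresh variables $p',p''$ by $X,D$, and let $\psi(\vec p,x)$ be $\psi_0(p'\vee(p''\wedge x))$. This formula is monotone in $x$. At $s$, it is false when $x$ is empty and true when $x$ includes $D$.

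Take two fresh copies $\vec p_0,\vec p_1$ of the tuple $\vec p$ and fresh variables $r,o_0,o_1$. The formula
$$\chi=r\vee(o_0\wedge\psi(\vec p_0,x))\vee(o_1\wedge\psi(\vec p_1,x))$$
is monotone in $x$. Its least fixed point is defined by $\forall X(\chi(X)\subseteq X\to w\in X)$. It is invariant, by Lemma 5(3) applied to the transfinite stages.

Let $P$ be the finite set of truth assignments to $\vec p$. Let $\kappa:S\to P$ give the assignment at each state of $\mathcal M$, and put $a_0=\kappa(s)$. We define a $\mathcal C$-model on $P\times\{0,\dots,n\}$, calling $P\times\{i\}$ *layer $i$*.

- At $(a,i)$, the tuple $\vec p_{i\bmod2}$ has value $a_0$, and the other tuple has value $a$.
- The variable $o_j$ holds exactly on the layers $i\ge1$ with $i\equiv j\pmod2$.
- For $i\ge1$, put $N(a,i)=h_*N(s)$, where $h(t)=(a,i)$ if $\kappa(t)=a_0$, and $h(t)=(\kappa(t),i-1)$ otherwise.

Lemma 5(1) applies to $h$, with $\vec p$ renamed to $\vec p_{i\bmod2}$. Moreover $h$ sends $D$ into layer $i-1$, since $p''$ is true on $D$ and false at $s$. Hence $\psi(\vec p_{i\bmod2},x)$ is false at $(a,i)$ when $x$ is empty, and true there when $x$ includes layer $i-1$.

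If $r$ is false everywhere, the least fixed point of $\chi$ is therefore empty. If $r$ holds exactly on layer $0$, it is the whole domain. By induction, a formula of depth $m$ has the same values in these two models on all layers $i>m$. As $n$ is arbitrary, no formula defines the fixed point. ∎

## 4 The algebra of an invariant formula

In this section and the next, $\mathbb K$ is either the class of all $\mathcal C$-models or the class of finite ones. We fix an **MSO** formula $\alpha(w)$ of quantifier rank $k$ that is invariant on $\mathbb K$.

Let $\mathbb K_0$ consist of the members of $\mathbb K$ in which all propositional variables not occurring in $\alpha$ are false everywhere. It suffices to define $\alpha$ on $\mathbb K_0$ by a formula in the variables of $\alpha$. The *color* of a state is the set of variables true at it, so $\mathbb K_0$ has finitely many colors. For pointed models in $\mathbb K_0$, write $\equiv_k$ for agreement on **MSO** formulas of rank at most $k$. This relation has finitely many classes and is characterized by the usual $k$-round Ehrenfeucht–Fraïssé game.

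**Definition 9 (Contexts).** A *context* $B$ consists of a set $S$, a distinguished element of $S$, a set $H\subseteq S$ of *holes*, and a color and a family $N(s)\in\mathcal C(S,s)$ for each $s\in S\setminus H$. In the finite case, $S$ must be finite.

Given pointed models $(\mathcal M_h,t_h)$ in $\mathbb K_0$ for $h\in H$, the pointed model $B[\mathcal M_h,t_h]_{h\in H}$ is built on the disjoint union of $S\setminus H$ and the $\mathcal M_h$. Let $j$ be the identity on $S\setminus H$, with $j(h)=t_h$ for $h\in H$. A state $s\in S\setminus H$ receives the family $j_*N(s)$. A state of $\mathcal M_h$ receives the direct image of its family along the inclusion. Colors are inherited, and the distinguished state is the $j$-image of the distinguished element.

The result belongs to $\mathbb K_0$, and the inclusions of the $\mathcal M_h$ are morphisms. The next lemma is an instance of the composition method [18].

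**Lemma 10.** If $(\mathcal M_h,t_h)\equiv_k(\mathcal M'_h,t'_h)$ for all $h\in H$, then $B[\mathcal M_h,t_h]_{h\in H}\equiv_kB[\mathcal M'_h,t'_h]_{h\in H}$.

*Proof.* Duplicator copies moves on $S\setminus H$ and follows a winning strategy on each component, answering a set move in all components separately. Equality, colors and membership are preserved.

Let $X,X'$ be corresponding chosen sets. For a chosen state $u$ of $\mathcal M_h$, whether $X$ is a neighborhood of $u$ depends only on the part of $X$ in $\mathcal M_h$, so the component strategy preserves it. For $s\in S\setminus H$, it depends only on $j^{-1}[X]$. This set equals $j'^{-1}[X']$, because $t_h\in X\iff t'_h\in X'$ for every $h$. ∎

Write $(\mathcal M,t)\sim(\mathcal M',t')$ if $\alpha$ has the same value in $B[\mathcal M,t]$ and $B[\mathcal M',t']$ for every context $B$ with one hole.

**Lemma 11.**

1. $\equiv_k$ refines $\sim$, and $\alpha$ is constant on $\sim$-classes.
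2. If $f:\mathcal M\to\mathcal M'$ is a morphism, then $(\mathcal M,t)\sim(\mathcal M',f(t))$.
3. Replacing finitely many components of $B[\mathcal M_h,t_h]_{h\in H}$ by $\sim$-equivalent ones preserves its $\sim$-class.

*Proof.* For item 1, use Lemma 10 and the context consisting of a hole alone. For item 2, extend $f$ by the identity to a morphism $B[\mathcal M,t]\to B[\mathcal M',f(t)]$, and use the invariance of $\alpha$. For item 3, replace one component at a time. Filling the other holes gives a one-hole context, and inserting it into another one-hole context again gives a one-hole context. ∎

Let $Q$ be the finite set of $\sim$-classes. Write $\lambda(t)$ for the class of $(\mathcal M,t)$ when $\mathcal M$ is understood. Choose a representative $(\mathcal R_q,r_q)$ of each $q\in Q$.

For a set $I$, put $I^\bullet=I\sqcup\{\bullet\}$ and $\mathcal C^\bullet(I)=\mathcal C(I^\bullet,\bullet)$. A map $g:I\to J$ is tacitly extended by $g(\bullet)=\bullet$, so that $g_*$ sends $\mathcal C^\bullet(I)$ into $\mathcal C^\bullet(J)$. For a color $a$ and $\xi\in\mathcal C^\bullet(I)$, let $\langle a,\xi\rangle$ be the context on $I^\bullet$ with holes $I$, whose distinguished element $\bullet$ has color $a$ and family $\xi$. Identifying copies of the same component gives a morphism of pointed models
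$$\langle a,\xi\rangle[\mathcal M_{g(i)},t_{g(i)}]_{i\in I}\longrightarrow\langle a,g_*\xi\rangle[\mathcal M_j,t_j]_{j\in J}.\tag{M}$$

For $\xi\in\mathcal C^\bullet(Q)$, define
$$\delta(a,\xi)=\text{the class of }\langle a,\xi\rangle[\mathcal R_q,r_q]_{q\in Q}.$$
By Lemma 11(2) applied to an identity map, $\delta(a,\xi)$ depends only on $a$ and $\xi^\beta_\bullet$.

**Proposition 12.** Let $s$ have color $a$ in $\mathcal M\in\mathbb K_0$. Suppose that $N(s)=f_*\xi$, where $\xi\in\mathcal C^\bullet(I)$, $f:I^\bullet\to S$ and $f(\bullet)=s$. Then
$$\lambda(s)=\delta\bigl(a,(\lambda\circ f|_I)_*\xi\bigr).$$

*Proof.* Replacing $\xi$ by $(f|_I)_*\xi$, we may assume that $I=S$ and that $f|_I$ is the identity. Let $J$ be the finite set of $\equiv_k$-classes, with representatives $(\mathcal M_j,t_j)$. Factor $\lambda$ as $g\circ\tau$, where $\tau:S\to J$ gives the $\equiv_k$-class and $g:J\to Q$. Then
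$$\begin{aligned}
(\mathcal M,s)&\sim\langle a,\xi\rangle[\mathcal M,t]_{t\in S}\\
&\sim\langle a,\xi\rangle[\mathcal M_{\tau(t)},t_{\tau(t)}]_{t\in S}&&\text{by Lemma 10}\\
&\sim\langle a,\tau_*\xi\rangle[\mathcal M_j,t_j]_{j\in J}&&\text{by (M)}\\
&\sim\langle a,\tau_*\xi\rangle[\mathcal R_{g(j)},r_{g(j)}]_{j\in J}&&\text{by Lemma 11(3)}\\
&\sim\langle a,\lambda_*\xi\rangle[\mathcal R_q,r_q]_{q\in Q}&&\text{by (M)}.
\end{aligned}$$
The first line uses the morphism that sends $\bullet$ to $s$ and each copy of $\mathcal M$ identically onto $\mathcal M$. ∎

**Definition 13 (Elementary maps).** A map $e:Q\to Q$ is *elementary* if
$$e(q)=\delta\bigl(a,\mu[D\mapsto q]_*\xi\bigr)\quad\text{for all }q\in Q,$$
for some color $a$, set $I$, family $\xi\in\mathcal C^\bullet(I)$, map $\mu:I\to Q$ and subset $D\subseteq I$. Here $\mu[D\mapsto q]$ has value $q$ on $D$ and agrees with $\mu$ elsewhere. The set $I$ may be infinite, whichever class $\mathbb K$ is.

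**Proposition 14.** Every composite of elementary maps has a fixed point.

*Proof.* Let $e_1,\dots,e_n$ be given by data $(a_i,I_i,\xi_i,\mu_i,D_i)$. Add new states $w_1,\dots,w_n$ to the disjoint union of the $\mathcal R_q$, and put $w_{n+1}=w_1$. Give $w_i$ the color $a_i$ and the direct image of $\xi_i$ along the map
$$\bullet\mapsto w_i,\qquad t\mapsto w_{i+1}\ \ (t\in D_i),\qquad t\mapsto r_{\mu_i(t)}\ \ (t\in I_i\setminus D_i).$$
The old states receive the direct images of their families along the inclusions. This model is in $\mathbb K_0$, and $\lambda(r_q)=q$ by Lemma 11(2). By Prop. 12, $\lambda(w_i)=e_i(\lambda(w_{i+1}))$. So $e_1\cdots e_n$ fixes $\lambda(w_1)$. ∎

## 5 Proof of the dichotomy

The following lemma concerns maps on a finite set. Its proof borrows from tame congruence theory [11] the idea of restricting to a minimal image of an idempotent.

**Lemma 15.** Let $E$ be a set of maps on a finite nonempty set $Q$, all of whose composites have fixed points. Then one of the following holds.

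- **(A)** For some $n\ge1$, every composite of $n$ members of $E$ is constant.
- **(B)** There is a preorder $\le$ on $Q$, preserved by all members of $E$, such that $e(q')\not\le e(q)$ for some $e\in E$ and some $q\le q'$.

*Proof.* We start with a standard observation. If all idempotents of a finite semigroup of maps are constant, then so are all sufficiently long products. Indeed, two prefixes of a long product coincide, say $g=gh$. Then $g=gh^m$ for an idempotent power $h^m$, so $g$ is constant, and so is the product.

Let $G$ be the semigroup generated by $E$, and suppose that (A) fails. Choose a nonconstant idempotent $\varepsilon\in G$ whose image $U$ is as small as possible. Then
$$H=\{\varepsilon g|_U:g\in G\}$$
is a monoid of maps on $U$. Each has a fixed point, since a fixed point of $\varepsilon g$ lies in $U$. The permutations in $H$ form a group $\Gamma$. The set $J=H\setminus\Gamma$ is closed under composition with members of $H$ on either side.

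If $h\in J$ is idempotent, then $h\varepsilon\in G$ is an idempotent with image $h[U]\subsetneq U$, so $h$ is constant. By the observation, all sufficiently long products of members of $J$ are constant.

Let $\rho_m$ relate $u,u'\in U$ when every product of $m$ members of $J$ agrees on them. Each $\rho_m$ is an equivalence relation preserved by $H$. The relation $\rho_0$ is equality, and $\rho_m$ is total for large $m$. Choose $m$ such that $\rho_{m+1}$ is total and $\rho_m$ is not. Extend $\rho_m$ to a maximal non-total equivalence relation $\rho$ preserved by $H$. Every member of $J$ acts as a constant on $U/\rho$.

Consider the relation "the $\rho$-classes of $u$ and $u'$ lie in the same $\Gamma$-orbit". It is an equivalence relation that contains $\rho$ and is preserved by $H$. By maximality, $\Gamma$ acts on $U/\rho$ either trivially or transitively. In a transitive action the average number of fixed points is $1$, by the Cauchy–Frobenius lemma. Here every element fixes at least one class and the identity fixes at least two, so the action is not transitive. Thus every member of $H$ acts on $U/\rho$ as the identity or as a constant.

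Fix a linear order $\sqsubseteq$ on $U/\rho$, and define
$$q\le q'\iff[\varepsilon g(q)]\sqsubseteq[\varepsilon g(q')]\text{ for all }g\in G.$$
This is a preorder on $Q$ preserved by $G$. Take $u,u'\in U$ with $[u]$ strictly below $[u']$. By the previous paragraph $u\le u'$, and the choice $g=\varepsilon$ shows that $u'\not\le u$. Finally, write $\varepsilon=eg$, where $e\in E$ and $g$ is in $G$ or is the identity. Then $q=g(u)$ and $q'=g(u')$ witness (B). ∎

By Prop. 14, the lemma applies to the set $E$ of elementary maps. Alternative (A) corresponds to definiteness of automata [14].

**Proposition 16.** If the elementary maps satisfy (A), then $\alpha$ is equivalent on $\mathbb K$ to an $\mathcal L_\Delta$-formula.

*Proof.* Write $q\approx_iq'$ if all composites of $i$ elementary maps agree on $q$ and $q'$. Thus $\approx_0$ is equality, $\approx_n$ is total, and $\approx_i$ refines $\approx_{i+1}$. For elementary $e$,
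$$q\approx_{i+1}q'\implies e(q)\approx_ie(q').\tag{$*$}$$
We show by downward induction on $i$ that, for each $\approx_i$-class, some formula in the variables of $\alpha$ expresses on $\mathbb K_0$ that $\lambda(s)$ lies in that class. The case $i=n$ is trivial. The case $i=0$ proves the proposition, by Lemma 11(1).

Assume the claim for $i+1$. Choose a representative in each $\approx_{i+1}$-class, and let $\bar\lambda(t)$ be the representative for $\lambda(t)$. The fibers of $\bar\lambda$ are definable.

Let $s$ have color $a$ in $\mathcal M\in\mathbb K_0$, and put $q_0=\bar\lambda(s)$. Define $\nu:S\to Q^\bullet$ by $\nu(t)=\bullet$ if $\bar\lambda(t)=q_0$, and $\nu(t)=\bar\lambda(t)$ otherwise. Put $q_1=\delta(a,\nu_*N(s))$. We claim that
$$\lambda(s)\approx_iq_1 .$$
This suffices. The value $q_1$ is determined by $a$, $q_0$ and $\nu_*N^\beta(s)$, and by Lemma 5(2) each of the finitely many possibilities for these data is described by a formula.

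To prove the claim, let $s$ play the role of $\bullet$, so that $\xi=N(s)$ belongs to $\mathcal C^\bullet(I)$ with $I=S\setminus\{s\}$. Put $D=\{t\in I:\bar\lambda(t)=q_0\}$, and consider the elementary map
$$e(q)=\delta\bigl(a,(\bar\lambda|_I)[D\mapsto q]_*\xi\bigr).$$

First, Prop. 12 gives $\lambda(s)=\delta(a,(\lambda|_I)_*\xi)$. Change $\lambda|_I$ into $\bar\lambda|_I$ on one fiber of $\lambda|_I$ at a time. By $(*)$, each of these finitely many changes preserves the $\approx_i$-class of the value of $\delta$. Hence $\lambda(s)\approx_ie(q_0)$.

Second, $q_1$ is the class of $\langle a,\nu_*\xi\rangle[\mathcal R_q,r_q]_{q\in Q}$. The family at its distinguished state is the direct image of $\xi$ along the map that sends $D\cup\{s\}$ to that state and every other $t$ to $r_{\bar\lambda(t)}$. So Prop. 12 gives $q_1=e(q_1)$.

By the first step, $q_0\approx_{i+1}\lambda(s)\approx_{i+1}e(q_0)$. Since $e$ preserves $\approx_{i+1}$ and $e^n$ is constant,
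$$q_0\approx_{i+1}e^n(q_0)=e^n(q_1)=q_1.$$
Applying $(*)$ once more, we obtain $\lambda(s)\approx_ie(q_0)\approx_ie(q_1)=q_1$. ∎

**Proposition 17.** If the elementary maps satisfy (B), then condition (3) of Thm. 7 fails.

*Proof.* Take $\le,e,q,q'$ as in (B), with $e$ given by $(a,I,\xi,\mu,D)$. Put $P=Q\sqcup\{\star,\bullet\}$. Choose finitely many variables $\vec p$ and a surjection from their truth assignments onto $P$. In every $\mathcal C$-model this yields a map $\kappa:S\to P$ with propositionally definable fibers. For $X\subseteq S$, define $\kappa_X:S\to Q^\bullet$ by
$$\kappa_X(t)=\begin{cases}\kappa(t)&\text{if }\kappa(t)\ne\star,\\ q&\text{if }\kappa(t)=\star\text{ and }t\notin X,\\ q'&\text{if }\kappa(t)=\star\text{ and }t\in X.\end{cases}$$
By Lemma 5(2), there is a formula $\psi(\vec p,x)$ of depth at most one such that
$$s\in\psi^{\mathcal M}(X)\iff\kappa(s)=\bullet\ \text{ and }\ e(q')\le\delta\bigl(a,(\kappa_X)_*N(s)\bigr).$$

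Suppose $\kappa(s)=\bullet$ and $X\subseteq X'$. The maps $\kappa_X$ and $\kappa_{X'}$ agree outside a set on which they have the constant values $q$ and $q'$, respectively. Collapsing $\kappa^{-1}[\{\bullet\}]$ to one point shows that the two values of $\delta$ are $e'(q)$ and $e'(q')$ for a single elementary map $e'$. Since $e'(q)\le e'(q')$, the formula $\psi$ is monotone in $x$.

Now take a $\mathcal C$-model on $P$ in which $\kappa$ is the identity. Let $N(\bullet)$ be the direct image of $\xi$ along the map that fixes $\bullet$, sends $D$ to $\star$, and agrees with $\mu$ elsewhere. At $\bullet$, the value of $\delta$ is $e(q)$ for $X=\emptyset$ and $e(q')$ for $X=\{\star\}$. So $\psi$ is false in the first case and true in the second, although $x$ is false at $\bullet$ in both. Thus $\psi$ is not truth-functional in $x$. ∎

*Proof of Theorem 7.* By Prop. 8, each of (1) and (2) implies (3). Conversely, assume (3), and let $\alpha$ be invariant on $\mathbb K$. Prop. 17 excludes (B), so (A) holds by Lemma 15, and Prop. 16 applies. The two choices of $\mathbb K$ give (1) and (2). ∎

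## 6 $c$-Models and other classes

Call $\mathcal C$ *closed under inverse images* if, for every surjection $\pi:S\to T$ and every $\xi\in\mathcal C(T,\pi(s))$, the family $\{\pi^{-1}[Y]:Y\in\xi\}$ belongs to $\mathcal C(S,s)$. For the class of all models, the next result is related to the computation in [4] that the ordered version of the neighborhood functor is discrete.

**Proposition 18.** A local class closed under inverse images satisfies condition (3) of Thm. 7, for every reading.

*Proof.* Let $\psi$ have depth at most one and be monotone in $x$. Suppose that $X$ and $Y$ agree on $s$ and that $s\in\psi^{\mathcal M}(Y)$. We show that $s\in\psi^{\mathcal M}(X)$. Put $D=Y\setminus X$ and $X'=X\cup D$. Then $s\notin D$, and $s\in\psi^{\mathcal M}(X')$ by monotonicity.

Add to $S$ two disjoint copies $D_1,D_2$ of $D$. The copies $d_1,d_2$ of $d$ agree with $d$ on all variables other than $x$. Give $s$ the family
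$$\zeta=\{W:\ W\cap S\in N(s),\text{ and }d_1\in W\iff d_2\in W\text{ for all }d\in D\}.$$
This family is allowed by $\mathcal C$. It is obtained from $N(s)$ by the direct image along $S\subseteq S\cup D_1$, followed by the inverse image along the map identifying $D_2$ with $D_1$.

For a propositional formula $\theta$, the table shows when its truth set in the enlarged model belongs to $\zeta$.

| value of $x$ | the truth set of $\theta$ is in $\zeta$ iff |
|---|---|
| $X\cup D$ | $\theta^{\mathcal M}(X')\in N(s)$ |
| $X\cup D\cup D_1$ | $\theta^{\mathcal M}(X)=\theta^{\mathcal M}(X')\in N(s)$ |
| $X\cup D_1$ | $\theta^{\mathcal M}(X)=\theta^{\mathcal M}(X')\in N(s)$ |
| $X\cup D_1\cup D_2$ | $\theta^{\mathcal M}(X)\in N(s)$ |

The state $s$ satisfies the same variables in all four cases. Hence $\psi$ is true at $s$ in the first case. It is true in the second by monotonicity, in the third because the second and third conditions coincide, and in the fourth by monotonicity. The fourth case says that $s\in\psi^{\mathcal M}(X)$. ∎

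**Corollary 19.** Fix any reading and any subset of $\{(n),(i),(c),(d),(t)\}$. An **MSO** formula $\alpha(w)$ is invariant on the models with these properties iff it is equivalent on them to an $\mathcal L_\Delta$-formula. The same holds for the finite models with these properties.

In particular, **CL** is the $c$-bisimulation-invariant fragment of **MSO** over $c$-models, and the nbh-$\Delta$-bisimulation-invariant fragment of **MSO** over all neighborhood models.

*Proof.* For surjective $\pi$, the map $\pi^{-1}$ is a Boolean embedding, so inverse images preserve each of the five properties. Apply Prop. 18 and Thm. 7. The converse direction is Lemma 5(3). ∎

For the remaining properties we use the following consequence of $(ws)$:
$$\text{if }P\subseteq Y\subseteq Y',\quad S\setminus P\notin\xi,\quad\text{and }Y\in\xi\text{ or }S\setminus Y\in\xi,\quad\text{then }Y'\in\xi.\tag{$\dagger$}$$
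Indeed, in either case $(ws)$ puts one of the sets $Y\cup Y'=Y'$ and $(S\setminus Y)\cup(S\setminus P)=S\setminus P$ into $\xi$.

**Theorem 20.** Use the old or the new semantics, and let $\Sigma$ be any set of the seven properties in Def. 2. The models with the properties in $\Sigma$ satisfy the equivalent conditions of Thm. 7 iff

- $\Sigma$ contains neither $(s)$ nor $(ws)$, or
- $\Sigma$ contains $(c)$ and at least one of $(s)$, $(d)$, $(t)$.

*Proof.* The first case is Coro. 19. In the second case every $N(s)$ is empty or the full power set. Then $\Delta\varphi\leftrightarrow\Delta\top$ is valid, and all formulas are truth-functional in $x$.

Suppose neither case applies. Since $(s)$ implies $(ws)$, all the models have $(ws)$. By $(\dagger)$, the formula
$$\psi=\nabla\neg p\wedge\Delta(p\vee x),$$
suggested by the almost-definability schema of [9], is monotone in $x$ under both semantics.

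Take $S=\{0,1\}$ and $V(p)=\{0\}$. Give both states the family $\{\emptyset,S\}$ if $(c)\in\Sigma$, and the family $\{S\}$ otherwise. This model has all the properties in $\Sigma$. At $0$, the formula $\psi$ is false for $x=\emptyset$ and true for $x=\{1\}$. So condition (3) fails. ∎

## 7 Quasi-filter structures

In this section we consider either quasi-filter models under the new semantics or Kripke models under the old one. In both cases each $N^\beta(s)$ has $(n)$, $(i)$, $(c)$ and $(ws)$; for Kripke models this is shown in [7, Sec. 6]. Both classes contain the finite trees, with $\Delta\varphi$ true at a node iff all its children agree on $\varphi$. In the first case, a tree is represented by its $qf$-variation, whose neighborhoods at a node are the sets containing all or none of its children.

In view of [5, 12], one might expect fixed points to give expressive completeness here. Let $\mathcal L^\mu_\Delta$ be generated from variables by $\neg$, $\wedge$, $\Delta$ and $\mu x.\varphi$. We allow $\mu x.\varphi$ whenever $X\mapsto\varphi^{\mathcal M}(X)$ is monotone in every finite model of the class, with no syntactic restriction. It denotes the intersection of all $X$ with $\varphi^{\mathcal M}(X)\subseteq X$. Depth still counts only the nesting of $\Delta$.

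On finite trees, the truth of such a formula at a node depends only on the subtree at that node and on the free variables. This follows by induction, using the finite stages of each fixed point.

**Lemma 21.** Let $\varphi\in\mathcal L^\mu_\Delta$ have depth at most $n$, and let $w$ be a node of a finite tree $T$. Suppose that, for each $1\le j\le n$, all nodes at distance $j$ below $w$ agree on the free variables of $\varphi$. Let $T'$ result from deleting the proper descendants of $w$. Then $\varphi$ has the same value in $T$ and $T'$ at every node of $T'$.

*Proof.* We use induction on $\varphi$, for all $n$, $T$ and $w$. Variables and Boolean connectives are immediate.

Let $\varphi=\Delta\psi$. Nodes of $T'$ other than $w$ keep their children, so the induction hypothesis settles them. At $w$, the formula is true in $T'$. Each child $u$ of $w$ in $T$ satisfies the hypothesis for $\psi$ and $n-1$. Hence $\psi$ has the same value at $u$ as in the one-node tree with the valuation of $u$. The children agree on the free variables, so they agree on $\psi$, and $\Delta\psi$ is true at $w$ in $T$.

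Let $\varphi=\mu x.\psi$, and let $D$ be the set of deleted nodes. For $X\subseteq T$, monotonicity gives
$$\psi^T(X\setminus D)\subseteq\psi^T(X)\subseteq\psi^T(X\cup D).$$
In the two outer terms $x$ is constant on $D$, so the induction hypothesis applies. It shows that both sets meet $T'$ in $\psi^{T'}(X\setminus D)$. Therefore $\psi^T(X)\setminus D=\psi^{T'}(X\setminus D)$. It follows that the stages of the two least fixed points agree on $T'$. ∎

**Theorem 22.** Over quasi-filter models under the new semantics, and over Kripke models under the old semantics, there is an invariant **MSO** formula that is not equivalent to any $\mathcal L^\mu_\Delta$-formula, even on finite models.

*Proof.* We use an inductive definition of a partial labeling, in the manner of Kripke's partial fixed points [13]. Call a state *blank* if $p_1,p_2,p_3$ are all false at it. For $\{i,j,l\}=\{1,2,3\}$, put
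$$\Phi_i=(p_i\wedge\neg p_j\wedge\neg p_l)\vee\bigl(\neg p_1\wedge\neg p_2\wedge\neg p_3\wedge\nabla x_j\wedge\nabla x_l\wedge\Delta(x_j\vee x_l)\bigr).$$
These formulas define an operator $\Phi$ on triples of sets. We apply it only to pairwise disjoint triples. Fix a blank state $s$, and put $\xi=N^\beta(s)$; at other states the next two claims are trivial.

*$\Phi$ preserves disjointness.* If $s$ satisfied both $\Phi_i$ and $\Phi_j$, then $X_j\cup X_l$ and $X_i\cup X_l$ would be in $\xi$. By $(i)$, so would $X_l$, contrary to $\nabla x_l$.

*$\Phi$ is monotone on disjoint triples.* Let $\vec X\subseteq\vec Y$ be disjoint triples, with $X_j,X_l\notin\xi$ and $X_j\cup X_l\in\xi$. By $(c)$, we can apply $(\dagger)$ with $P=X_j$. This gives $Y_j\cup Y_l\in\xi$. If $Y_j\in\xi$, it also gives $S\setminus X_l\in\xi$, since $Y_j\subseteq S\setminus X_l$. Then $X_l\in\xi$ by $(c)$, a contradiction. So $Y_j\notin\xi$, and likewise $Y_l\notin\xi$.

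Iterating $\Phi$ from $(\emptyset,\emptyset,\emptyset)$, with unions at limit stages, thus gives an increasing chain of disjoint triples. Its limit is the least disjoint fixed point. Let $\alpha(w)$ say that $w$ lies in the first component of every disjoint fixed point of $\Phi$. This is an **MSO** formula, and it is invariant by Lemma 5(3) applied to the stages.

Let $T^0_i$ be a single node at which only $p_i$ is true. Let $T^{n+1}_i$ have a root at which all variables are false, with the two immediate subtrees $T^n_j$ and $T^n_l$. By induction on height, every disjoint fixed point puts the root of each subtree $T^m_i$ into component $i$. So $\alpha$ is true at the root of $T^{n+1}_1$ and false at the root of $T^{n+1}_2$.

In both trees, all variables are false within distance $n$ of the root. By Lemma 21, an $\mathcal L^\mu_\Delta$-formula of depth at most $n$ has the same value at the two roots. Since $n$ is arbitrary, no such formula is equivalent to $\alpha$. ∎

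## 8 Conclusion and Discussions

We showed that **CL** expresses every invariant **MSO** property of $c$-models and of arbitrary neighborhood models, in the finite as well as in general. More broadly, on any local class and under any reading, if some invariant **MSO** property is not modally definable, then the least fixed point of a monotone formula of depth one is already such a property. On quasi-filter models and Kripke models, least fixed points of monotone formulas do not exhaust the invariant fragment.

Two questions remain open. The first is to find a natural language for the invariant fragment over quasi-filter models or Kripke models. The proof of Thm. 22 suggests adding monotone inductions with values in finite posets with a least element, and we do not know whether these suffice. The second concerns the properties $(r)$, $(b)$, $(4)$ and $(5)$ listed in [7]. They do not in general define local classes, so Thm. 7 does not cover them.
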